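# THE NUMBER OF MESSAGES NEEDED FOR A LOW RANK APPROXIMATION OF A MATRIX DISTRIBUTED BY COLUMNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tournament pivoting computes a rank-$k$ approximation on $P$ processors with $O(\log P)$ messages on the critical path, but loses a polynomial factor in the spectral norm. Block Lanczos loses only a prescribed factor $q>1$, but performs a global reduction at every iteration. We determine the optimal trade-off for an $n\times n$ matrix distributed by block columns. We consider all randomized algorithms with a fixed communication schedule in which a processor receives one message per step and sends $b$ bits in total, where $kn^{1+\alpha}\le b\le n^{2-\alpha}/P$ for a fixed $\alpha>0$. Local computation and the content of the messages are unrestricted. For fixed $q$ and large enough $P$, the optimal number of steps is $\Theta(\log P\,\log n/\operatorname{arccosh}q)$. If $P\to\infty$ and $P,k=n^{o(1)}$, it is $(1+o(1))\log_2P\,\ln(n^2/b)/(4\operatorname{arccosh}q)$, which block Lanczos attains. In this model every algorithm with $O(\log P)$ steps loses a factor $P^{\Omega(1)}$. The order of the lower bound is unchanged for schedules that depend on the data, provided $P\ge n^\alpha$.

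**Key words.** Low rank approximation, communication lower bounds, latency, tournament pivoting, block Lanczos

**AMS subject classifications.** 65F55, 65Y05, 68Q11

## 1. Introduction

This paper is concerned with the number of messages that $P$ processors must exchange to compute a good low rank approximation. Let $A=[A_1,\dots,A_P]\in\mathbb R^{n\times n}$, where processor $i$ holds the block $A_i$ of $d=n/P$ columns. The goal is a matrix $Q\in\mathbb R^{n\times k}$ with orthonormal columns such that

$$\|A-QQ^TA\|\le q\,\sigma_{k+1}(A) \tag{1.1}$$

in the spectral norm. We call $q$ the *factor* of the approximation.

The known algorithms have either few messages or a small factor. Tournament pivoting is used in the rank revealing QR factorization of Demmel, Grigori, Gu and Xiang [11] and in the sparse factorization LU_CRTP of Grigori, Cayrols and Demmel [14]. It passes $k$ columns up a reduction tree, so it has $O(\log P)$ messages on its critical path. Its factor is polynomial in $n$ for fixed $k$. Randomized block Lanczos [17] attains $q=1+\epsilon$ in $O(\log n/\sqrt\epsilon)$ iterations, each of which contains a reduction of $\log_2P$ steps. In the Frobenius norm there is no such conflict, since a constant number of rounds gives relative error [8].

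We ask whether some algorithm combines the latency of a tournament with the accuracy of Lanczos. One could try to overlap successive reductions, as pipelined Krylov methods do [13]. One could also work with partial sums, or send nonlinear summaries of the local blocks.

Earlier lower bounds do not answer this question.

- The bounds in [2, 6, 19] concern prescribed arithmetic operations or dependency graphs.
- Krylov methods are optimal, or nearly so, among algorithms that access the matrix through matrix-vector products [4, 12, 18]. Kacham and Woodruff [16] treat general linear measurements.
- Arjevani and Shamir [3] bound the number of rounds in distributed optimization under a span assumption, and ask for multi-round bounds without it. For unrestricted messages, one-round and one-pass bounds appear in [3, 10].

Moreover, a lower bound on global rounds cannot settle the question. Take $P=\sqrt n$ and $q$ fixed. Lanczos uses $O(\log P)$ rounds, so any such bound is compatible with an algorithm that has $O(\log P)$ steps in total. We have to show that the number of iterations and the depth of a reduction *multiply*.

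Our main result, Theorem 4.2, shows that they do. Let $T^*$ be the least number of steps that suffices for (1.1) when the schedule is fixed, each processor receives one message per step, and each processor sends at most $b$ bits. Suppose that for a fixed $\alpha>0$,

$$kn^{1+\alpha}\le b\le n^{2-\alpha}/P. \tag{1.2}$$

Thus a processor may send many more than $k$ columns, but polynomially less than its whole block. For large $P$ and $1+P^{-c\alpha}\le q\le P^{c\alpha}$, where $c>0$ is an absolute constant, we obtain

$$T^*=\Theta\!\left(\frac{\log P\,\log n}{\operatorname{arccosh}q}\right). \tag{1.3}$$

For $q=1+\epsilon$ with $\epsilon\le1$, this is $\Theta(\log P\log n/\sqrt\epsilon)$. If $q$ is fixed, $P\to\infty$ and $P,k=n^{o(1)}$, then

$$T^*=(1+o(1))\,\frac{\log_2P\;\ln(n^2/b)}{4\operatorname{arccosh}q}. \tag{1.4}$$

Under (1.2), an algorithm with the latency of a bounded number of tournaments must therefore lose a power of $P$. This holds even if it is randomized and is not required to select columns of $A$.

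Section 2 defines the model. In section 3 we hide a vector $u$ in a Gaussian matrix and measure what each processor has revealed about it. We prove that no processor can exceed the average of this quantity by more than a fixed factor, up to a small additive term. The factor is essentially the gain of one Lanczos iteration. In $\tau$ steps a processor hears from at most $2^\tau$ others, so the gain can be obtained only about once every $\log_2P$ steps.

The difficulty is that a single processor can amplify, by a constant factor, any information that lies in the span of its own columns. Lemma 3.2 shows that no interaction steers much more than a fraction $1/P$ of the information into that span. The resulting recursion is a linearized form of the state evolution that Celentano, Montanari and Wu [9] use to bound first order methods. Our use of many conditionally independent replicas in Lemma 3.4 was suggested by Subag's work on spin glasses [20].

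In section 4 we prove (1.3) and (1.4), together with a similar lower bound for positive definite linear systems.

## 2. Background

### 2.1. Notation

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants whose values may change. A subscript $-i$ collects all indices except $i$. A *standard* vector or matrix has independent $N(0,1)$ entries. The Chebyshev polynomial of degree $m$ is $\mathcal T_m$.

### 2.2. The model of communication

Let $P$ be a power of two that divides $n$. The entries of $A$ are integers of magnitude at most $n^4$. The processors share a source of randomness.

In each of $T$ steps, every processor *posts* a bit string whose length is fixed in advance. The string is an arbitrary measurable function of its block, the randomness, and the strings it has read. The processor then *reads* the string that one processor has just posted. Any number of processors may read the same string.

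Each processor posts at most $b$ bits in total. After step $T$, processor 1 outputs $Q$. The algorithm *has factor $q$* if (1.1) holds with probability at least $2/3$ for every input.

The schedule is *fixed* if it is decided in advance who reads whom. It is *adaptive* if each reader chooses from what it knows. In that case the choice is included in its post.

We also use deterministic *protocols* on blocks $X_1,\dots,X_P$. In a protocol the processors append strings to a common board for a bounded number of turns. The board determines the next writer and the length of its string. The string depends on the board and on the writer's block, and each processor writes at most $b$ bits. We use $\Pi$ for both a protocol and its final board. The following facts are standard.

**(P1)** The event $\Pi=\pi$ has the form $\{X_j\in S_j\text{ for all }j\}$. The *cell* $S_j$ is the set of blocks with which processor $j$ would have written its strings in $\pi$.

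**(P2)** Given $X_{-i}$, the board takes at most $2^b$ values.

**(P3)** If $U$ includes $X_i$ and $U'$ includes $X_{-i}$, then $I(U;U'\mid Z,\Pi)\le I(U;U'\mid Z)$ for every $Z$ [1]. This follows from the chain rule, since each string is a function of the earlier strings and one of $U,U'$.

### 2.3. Entropy inequalities

Differential entropy $h$ and mutual information $I$ are measured in nats. The *reference law* is the standard Gaussian law on a Euclidean space and the uniform law on a sphere.

Let $D(Z\mid\mathcal G)$ be the expected relative entropy of the conditional law of $Z$ given $\mathcal G$ with respect to the reference law. It increases when $\mathcal G$ is enlarged. It decreases under $\mathcal G$-measurable maps that send the reference law to the reference law. If $Z$ has the reference law, then $D(Z\mid\mathcal G)=I(Z;\mathcal G)$.

We use the following results (see [5]).

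**(E1)** For any function $f$, which may depend on $\mathcal G$,
$$\mathbb Ef(Z)\le D(Z\mid\mathcal G)+\mathbb E\ln\mathbb E_0e^{f},$$
where $\mathbb E_0$ integrates over the reference law.

**(E2)** (Logarithmic Sobolev inequalities.) Suppose the conditional density of $Z$ with respect to the reference law is proportional to a smooth positive function $F$. Then
$$D(Z\mid\mathcal G)\le\tfrac12\mathbb E|\nabla\ln F(Z)|^2$$
in the Gaussian case. On $S^{d-1}$ the same holds with $\frac1{2(d-1)}$ in place of $\frac12$.

**(E3)** (Talagrand [21].) In the Gaussian case one can construct a standard $Z'$, independent of $\mathcal G$, with $\mathbb E|Z-Z'|^2\le2D(Z\mid\mathcal G)$. In particular $\mathbb E\,|\mathbb E[Z\mid\mathcal G]|^2\le2D(Z\mid\mathcal G)$.

**(E4)** We have $h(Z\mid\mathcal G)\le\frac12\mathbb E\ln\det(2\pi e\Sigma)$, where $\Sigma$ is the conditional covariance matrix or the conditional second moment matrix of $Z$.

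## 3. Growth of information on a spiked matrix

In this section we bound how fast an algorithm can learn a hidden singular vector. Throughout, the parameters $\theta$ and $\xi$ satisfy

$$\theta\ge1,\qquad 0<\xi\le c,\qquad P\ge\theta^4/\xi^4,\qquad d\ge1/\xi, \tag{3.1}$$

where $c$ is small. We set

$$s=\frac{\theta^2}{P},\qquad p=\frac s\xi\le\xi^3,\qquad \beta=\frac{2b+n}{nd}.$$

### 3.1. The hard matrices

Let $u,g_1,\dots,g_P\in\mathbb R^n$ and $G_1,\dots,G_P\in\mathbb R^{n\times d}$ be standard. Let $w_1,\dots,w_P$ be uniform on $S^{d-1}$, and write $w=(w_1,\dots,w_P)$. All these variables are independent. Define

$$Y_i=\sqrt p\,u+\sqrt{1-p}\,g_i,$$
$$X_i=G_i(I-w_iw_i^T)+\big(\sqrt\xi\,Y_i+\sqrt{1-\xi}\,G_iw_i\big)w_i^T .$$

Processor $i$ receives only $X_i$. One unknown combination of its columns, $X_iw_i$, has correlation $\sqrt s$ with $u$. The intermediate vector $Y_i$ is used only in the analysis.

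Given $w$, the sequence $u,Y_i,X_iw_i$ is a Gaussian Markov chain of standard vectors. Hence $X_i$ is standard and independent of $w$. Reading the chain backwards for a fixed $i$ gives

$$Y_i=\sqrt\xi\,X_iw_i+\sqrt{1-\xi}\,f,\qquad u=\sqrt p\,Y_i+\sqrt{1-p}\,f'=\sqrt s\,X_iw_i+\sqrt{1-s}\,z. \tag{3.2}$$

Here $f,f',z$ are standard, the variables $X_i,w,f,f'$ are independent, and $z$ is a linear combination of $f$ and $f'$.

Let $X=[X_1,\dots,X_P]$. The input $A$ is obtained by rounding each entry of $n^2X$ to the nearest integer in $[-n^4,n^4]$, which each processor can do locally. Put

$$\hat A=n^{-2}A,\qquad v=(w_1;\dots;w_P)/\sqrt P,\qquad \nu=\|\hat A-\theta uv^T\|.$$

Let $\hat u$ be a top left singular vector of $A$. By the definition of $\nu$,

$$\sigma_2(\hat A)\le\nu,\qquad |\langle\hat u,u\rangle|\ge(\sigma_1(\hat A)-\nu)/\theta. \tag{3.3}$$

**Lemma 3.1.** *Let $\zeta=C(n^{-1/3}+s)$. With probability at least $0.9$,*
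$$|u|\le2\sqrt n,\qquad \nu\le2(1+\zeta)\sqrt n,\qquad \big|\sigma_1(\hat A)-(\theta+\theta^{-1})\sqrt n\big|\le\zeta\theta\sqrt n.$$

*Proof.* By (3.1), $n$ is large. We can write
$$X_i=\sqrt s\,uw_i^T+W_i\big(I-(1-\sqrt{1-s})w_iw_i^T\big),$$
where $W=[W_1,\dots,W_P]$ is standard and independent of $(u,w)$. With probability tending to one, $|u|\le2\sqrt n$ and $\|W\|\le(2+n^{-1/3})\sqrt n$ [22]. In that case $\|\hat A-X\|\le1/n$, and $\hat A$ is within $3s\sqrt n+1/n$ of $Z=W+\theta uv^T$. It remains to locate $\sigma_1(Z)$.

Given $v$, the rows of $Z$ are independent $N(0,I+\theta^2vv^T)$ vectors. By Householder bidiagonalization [7], $\sigma_1(Z)$ is distributed as the top eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries
$$\sqrt{1+\theta^2}\,\chi_n,\ \chi_{n-1},\ \chi_{n-1},\ \chi_{n-2},\ \dots,\ \chi_1,$$
where the chi variables are independent. With probability tending to one, all the chi variables are at most $(1+n^{-1/3})\sqrt n$, and the first $l=\lceil\sqrt n\rceil$ are at least $(1-n^{-1/3})\sqrt n$.

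Consider the infinite tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{1+\theta^2},1,1,\dots$. It multiplies the positive sequence
$$\big(\theta/\sqrt{1+\theta^2},\,1,\,\theta^{-1},\,\theta^{-2},\dots\big)$$
by $\theta+\theta^{-1}$. Its finite sections therefore have norm at most $\theta+\theta^{-1}$. The first $l+1$ terms of the sequence give a Rayleigh quotient of at least $\theta+\theta^{-1}-1/l$. The claim follows because the top eigenvalue is monotone in nonnegative entries. □

### 3.2. What one processor can reveal

Let $\Pi$ be a protocol on $X_1,\dots,X_P$, and let $\mathcal F=(u,w,\Pi)$. By (P1), the pairs $(X_j,g_j)$ are independent given $\mathcal F$. We measure the progress of processor $j$, and the average progress, by

$$x_j(\Pi)=\frac2{\xi n}\,I(g_j;\Pi\mid u,w),\qquad \bar x(\Pi)=\frac1P\sum_{j=1}^P x_j(\Pi).$$

These numbers are finite. The law of $g_j$ given $\mathcal F$ depends on $\Pi$ only through the cell $S_j$. Hence two protocols that always produce the same cell $S_j$ have the same value of $x_j$.

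Fix a processor $i$. By (P2),

$$h(X_i\mid\mathcal F)\ge h(X_i\mid u,w)-b\ln2\ge\frac{nd}2\big(\ln(2\pi e)-\beta\big), \tag{3.4}$$

where we used $h(X_i\mid u,w)=\frac{nd}2\ln(2\pi e)+\frac n2\ln(1-s)$.

The likelihood of the other processors' cells is
$$F(u)=\prod_{j\ne i}\Pr(X_j\in S_j\mid u,w_j).$$
It is smooth and positive. Differentiating the Gaussian density of $Y_j$ given $u$ yields

$$\phi:=\nabla\ln F(u)=\sqrt{\frac p{1-p}}\;\sum_{j\ne i}\mathbb E[g_j\mid\mathcal F].$$

Since $\|X_i\|^2\approx n$, the quantity $|X_i^T\phi|^2$ could a priori be as large as $n|\phi|^2$. The first lemma replaces $n$ by $d$, as if $\phi$ were independent of $X_i$.

**Lemma 3.2.** *For every protocol,*
$$\mathbb E|\phi|^2\le\frac{\theta^2n}{1-p}\,\bar x,\qquad \mathbb E|X_i^T\phi|^2\le\frac{\theta^2nd}{1-p}\Big(\bar x+\frac\beta\xi\Big).$$

*Proof.* Put
$$g=\sum_{j\ne i}g_j,\quad \bar g=\mathbb E[g\mid\mathcal F],\quad \Gamma=\mathbb E[X_iX_i^T\mid\mathcal F],\quad \Sigma_j=\operatorname{Cov}(g_j\mid\mathcal F).$$
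The variables $X_i$ and $g_j$, $j\ne i$, are independent, both unconditionally and given $\mathcal F$. Computing $\mathbb E|X_i^Tg|^2$ in these two ways gives

$$(P-1)nd=\mathbb E|X_i^T\bar g|^2+\sum_{j\ne i}\mathbb E\operatorname{tr}(\Gamma\Sigma_j). \tag{3.5}$$

We now bound the traces from below. Apply (E4) to each column of $X_i$, and use the concavity of $\ln\det$ together with (3.4). Apply (E4) to $g_j$ as well. We obtain
$$\frac1n\mathbb E\ln\det(\Gamma/d)\ge-\beta,\qquad \frac1n\mathbb E\ln\det\Sigma_j\ge-\xi x_j.$$
The arithmetic-geometric mean inequality and Jensen's inequality then give

$$\mathbb E\operatorname{tr}(\Gamma\Sigma_j)\ge nd\;\mathbb E\big(\det(\Gamma/d)\det\Sigma_j\big)^{1/n}\ge nd\,(1-\beta-\xi x_j). \tag{3.6}$$

Thus $\mathbb E|X_i^T\bar g|^2\le Pnd(\beta+\xi\bar x)$. The same argument with the identity in place of $\Gamma/d$ gives $\mathbb E|\bar g|^2\le Pn\xi\bar x$. Both claims follow from $p\xi P=\theta^2$. □

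Next we bound what processor $i$ learns about its own hidden variables. Define
$$J=D(w_i\mid X_i,\Pi),\qquad L=D(f\mid X_i,w_i,\Pi).$$

**Lemma 3.3.** *For every protocol,*
$$J\le\frac{s}{2(d-1)}\mathbb E|X_i^T\phi|^2,\qquad L\le\frac p2\mathbb E|\phi|^2,\qquad D(z\mid X_i,w,\Pi)\le\frac12\mathbb E|\phi|^2.$$

*Proof.* Given $X_i,z,w_{-i},\Pi$, the density of $w_i$ on the sphere is proportional to
$$F\big(\sqrt s\,X_iw_i+\sqrt{1-s}\,z\big).$$
Its logarithmic gradient has norm at most $\sqrt s\,|X_i^T\phi|$. The first bound follows from (E2) and the monotonicity of $D$ under conditioning.

For the second bound, condition on $X_i,w,f',\Pi$. The density of $f$ with respect to the reference law is proportional to $F(u)$, and by (3.2) its logarithmic gradient is $\sqrt{p(1-\xi)}\,\phi$. For the third bound the corresponding gradient is $\sqrt{1-s}\,\phi$. Apply (E2) in both cases. □

The third lemma says that a processor which knows little about $w_i$ can reveal little about $X_iw_i$, unless it sends a large part of its block.

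**Lemma 3.4.** *For every protocol,*
$$x_i\le(1+C\xi)\frac{2J}d+\frac{4L}{\xi^2n}+\frac{C\beta}{\xi^3}.$$

*Proof.* *Step 1: removing $u$.* Apply (P3) with $U=(X_i,Y_i)$, $U'=(u,w_{-i},X_{-i})$ and $Z=w_i$. By the Markov property, $I(U;U'\mid w_i)=I(Y_i;u\mid w_i)$. Hence
$$h(Y_i\mid u,w,\Pi)\ge h(Y_i\mid w_i,\Pi)-I(Y_i;u\mid w_i).$$
We also have $h(Y_i\mid u,w)=h(Y_i\mid w_i)-I(Y_i;u\mid w_i)$. Given $u$, the vectors $Y_i$ and $g_i$ determine each other. Subtracting the two relations therefore gives

$$\frac{\xi n}2x_i\le D(Y_i\mid w_i,\Pi). \tag{3.7}$$

*Step 2: replicas.* Given $(X_i,\Pi)$, draw $d$ independent copies $(w^l,f^l)$ of $(w_i,f)$. Put $V=[w^1,\dots,w^d]$. Then $D(V\mid X_i,\Pi)=dJ$. Together with (3.4), this gives
$$D(X_i\mid V,\Pi)=I(X_i;\Pi)+I(X_i;V\mid\Pi)\le nd\beta/2+dJ.$$
By (E3) there is a standard matrix $X'$, independent of $(V,\Pi)$, with

$$\mathbb E\|X_i-X'\|_F^2\le nd\beta+2dJ. \tag{3.8}$$

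We draw $X'$ independently of the vectors $f^l$ given $(X_i,V,\Pi)$.

*Step 3: the heavy directions of $V$.* Let $R$ be the spectral projector of $VV^T$ for the eigenvalues larger than $\lambda=12/\xi^2$. Put $r_l=|Rw^l|^2$ and $\bar r=\frac1d\sum_l\mathbb Er_l$. We claim that

$$\bar r\le(1+C\xi)\frac{2J}d+\frac C{d^2}. \tag{3.9}$$

Let $\|V\|_{(j)}^2$ be the sum of the $j$ largest eigenvalues of $VV^T$. Let $B\in\mathbb R^{d\times j}$ have orthonormal columns. The length of a standard vector in $\mathbb R^d$ is independent of its direction and has mean square $d$. By Jensen's inequality and the Gaussian integral, independent uniform columns of $V$ satisfy
$$\mathbb E_0\exp\big((1-\xi)\tfrac d2\|B^TV\|_F^2\big)\le\xi^{-jd/2}.$$

The set of these matrices $B$ has a $\xi$-net in the spectral norm with at most $(3/\xi)^{jd}$ points. The difference of two such matrices has rank at most $j$, so some point of the net satisfies $\|B^TV\|_F\ge(1-\xi)\|V\|_{(j)}$. Therefore
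$$\mathbb E_0\sum_{j=0}^d(3/\xi)^{-2jd}\exp\big((1-\xi)^3\tfrac d2\|V\|_{(j)}^2\big)\le\sum_{j\ge0}(3/\xi)^{-jd/2}\le2.$$

For $j=\operatorname{rank}R$ we have $\|V\|_{(j)}^2=\|RV\|_F^2\ge j\lambda$. Hence $2jd\ln(3/\xi)\le\xi\frac d2\|RV\|_F^2$, and
$$\mathbb E_0\exp\big((1-4\xi)\tfrac d2\|RV\|_F^2\big)\le2.$$
Now (E1) gives $(1-4\xi)d^2\bar r/2\le dJ+\ln2$, which proves (3.9).

*Step 4: comparison with a Gaussian.* Put
$$\eta_l=X_iw^l-X'(I-R)w^l=X_iRw^l+(X_i-X')(I-R)w^l.$$
We use three facts:

- $\|(I-R)V\|^2\le\lambda$;
- $\mathbb E(\|X_i\|-\sqrt n-\sqrt d)_+^2\le2$, because $X_i$ is standard [22];
- $|y+y'|^2\le(1+\xi)|y|^2+\frac2\xi|y'|^2$ for all $y,y'$.

With (3.8) and $d/n\le\xi^4$, they give

$$\frac1{nd}\sum_l\mathbb E|\eta_l|^2\le(1+C\xi)\bar r+\frac C{\xi^3}\Big(\beta+\frac Jn\Big). \tag{3.10}$$

Let $\omega_l=(1-\xi+\xi r_l)^{1/2}$. The $l$-th copy of $Y_i$ is
$$Y^l=\sqrt\xi\,X_iw^l+\sqrt{1-\xi}\,f^l=\sqrt\xi\,X'(I-R)w^l+\omega_l\tilde f^l,$$
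where
$$\tilde f^l=\gamma_lf^l+\mu_l,\qquad \gamma_l=\frac{\sqrt{1-\xi}}{\omega_l},\qquad \mu_l=\frac{\sqrt\xi\,\eta_l}{\omega_l}.$$

For fixed $V$, the map $(X',\tilde f^l)\mapsto Y^l$ preserves the reference law. Also $D(X'\mid V,\Pi)=0$. By the chain rule and monotonicity,
$$D(Y_i\mid w_i,\Pi)\le D(Y^l\mid V,\Pi)\le D(\tilde f^l\mid X_i,X',V,\Pi).$$
Under the last conditioning, $\gamma_l$ and $\mu_l$ are constants, and $f^l$ has its law given $(X_i,w^l,\Pi)$. An affine change of variables shows that the right side equals

$$L+\mathbb E\Big[-n\ln\gamma_l-\tfrac12(1-\gamma_l^2)|f^l|^2\Big]+\mathbb E\Big[\gamma_l\langle\mu_l,f^l\rangle+\tfrac12|\mu_l|^2\Big]. \tag{3.11}$$

Consider the first bracket. We have $1-\gamma_l^2\le\min(\xi,2\xi r_l)$ and $-\ln\gamma_l^2\le(1+\xi)(1-\gamma_l^2)$. So the bracket is at most
$$2\xi^2nr_l+\tfrac\xi2\big((1-\xi)n-|f^l|^2\big)_+.$$
The last term has mean at most $1/4$. Indeed $(y-\xi n)_+\le y^2/(4\xi n)$, and $y=n-|f^l|^2$ has mean square $2n$.

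By (E3), the second bracket has mean at most
$$\sqrt{2L\,\mathbb E|\mu_l|^2}+\tfrac12\mathbb E|\mu_l|^2\le\frac L\xi+\frac{1+\xi}2\cdot\frac{\xi}{1-\xi}\,\mathbb E|\eta_l|^2.$$

Average (3.11) over $l$, and insert (3.7) and (3.10). This gives
$$x_i\le(1+C\xi)\bar r+\frac{4L}{\xi^2n}+\frac C{\xi^3}\Big(\beta+\frac Jn\Big).$$
Finally use (3.9), $\beta\ge1/d$, and $J/(\xi^3n)\le\xi J/d$. □

Combining the three lemmas gives the central inequality of the paper.

**Theorem 3.5.** *Assume (3.1). For every protocol $\Pi$ and every processor $i$,*
$$x_i(\Pi)\le(1+C\xi)\,\theta^4\,\bar x(\Pi)+C\theta^4\beta/\xi^3. \tag{3.12}$$

*Proof.* Since $sn=\theta^2d$, Lemmas 3.2 and 3.3 give
$$\frac{2J}d\le\frac{\theta^4d}{(d-1)(1-p)}\Big(\bar x+\frac\beta\xi\Big),\qquad \frac{4L}{\xi^2n}\le\frac{2\theta^4}{\xi^3P(1-p)}\,\bar x\le4\xi\theta^4\bar x.$$
Substitute these bounds into Lemma 3.4. □

### 3.3. Growth along a schedule

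We now apply Theorem 3.5 to the part of an execution on which a given post depends.

**Theorem 3.6.** *Assume (3.1), and let $\rho=(1+C_0\xi)\theta^4$ for a suitable absolute constant $C_0\ge1$. Suppose that an algorithm runs for $T$ steps on $X_1,\dots,X_P$ and outputs a matrix $Q$ with at most $k$ orthonormal columns. If its schedule is fixed, then*
$$\frac1n\mathbb E|Q^Tu|^2\le\frac{2\theta^2}P+\frac{3k}n+\frac{C\theta^6}{\xi^4}\,\beta\,\rho^{\lceil T/\tau\rceil},\qquad \tau=\Big\lfloor\log_2\frac{\xi P}{\theta^4}\Big\rfloor. \tag{3.13}$$
*If its schedule is adaptive, the same bound holds with $\tau=\lfloor\frac12\log_2P\rfloor$ and with $\beta+P^{-1/4}$ in place of $\beta$.*

*Proof.* It suffices to prove the bound for each value of the shared randomness. Let $\Pi_t$ be the protocol that lists all posts of the first $t$ steps. Then $\bar x(\Pi_0)=0$.

Fix $t$ and $i$. We extend $\Pi_t$ to a protocol $\Pi'$ by writing the post of $i$ in step $t+\tau$, using the following recursive rule. To write a post of $j$ that is not yet on the board:

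1. write the preceding post of $j$, if there is one;
2. write the post that $j$ read in the preceding step, if there is one;
3. let $j$ append its post.

By induction on $\tau$, the set $\mathcal A$ of processors that append something has at most $2^\tau$ elements. The cell of $i$ in $\Pi'$ is its cell in $\Pi_{t+\tau}$. The cell of each $j\notin\mathcal A$ is its cell in $\Pi_t$.

Write the right side of (3.12) as $\rho_0\bar x+\beta_0$, where $\rho_0\le2\theta^4$.

*Fixed schedule.* The set $\mathcal A$ is not random. Let $M=\rho_0\bar x(\Pi')+\beta_0$. By Theorem 3.5, $x_j(\Pi')\le M$ for every $j$. Hence
$$\bar x(\Pi')\le\bar x(\Pi_t)+2^\tau M/P.$$
Since $\rho_02^\tau/P\le2\xi$, we obtain
$$x_i(\Pi_{t+\tau})\le M\le\frac{\rho_0\bar x(\Pi_t)+\beta_0}{1-2\xi}.$$
Averaging over $i$ gives

$$\bar x(\Pi_{t+\tau})\le\rho\,\bar x(\Pi_t)+C\theta^4\beta/\xi^3. \tag{3.14}$$

*Adaptive schedule.* Now $\mathcal A$ is random and $|\mathcal A|\le\sqrt P$. We revisit the proof of Lemma 3.2 for $\Pi'$. Let
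$$\Sigma_j^0=\operatorname{Cov}(g_j\mid u,w,\Pi_t),\qquad Z_j=\big(\det(\Gamma/d)\det\Sigma_j^0\big)^{1/n}.$$
As in (3.6), $\mathbb EZ_j\ge1-\beta-\xi x_j(\Pi_t)$. Also
$$Z_j\le\frac{\operatorname{tr}\Gamma}{nd}\cdot\frac{\operatorname{tr}\Sigma_j^0}n,$$
so $\mathbb EZ_j^2\le C$ by the Cauchy–Schwarz and Jensen inequalities and the moments of chi-square variables.

For $j\notin\mathcal A$ we have $\Sigma_j=\Sigma_j^0$. Therefore
$$\frac1{nd}\sum_{j\ne i}\mathbb E\operatorname{tr}(\Gamma\Sigma_j)\ge\sum_{j\ne i}\mathbb E\big[Z_j1_{j\notin\mathcal A}\big]\ge\sum_{j\ne i}\mathbb EZ_j-CP^{3/4}.$$
The same argument applies with the identity in place of $\Gamma/d$. So Lemma 3.2 holds for $\Pi'$ with $\bar x(\Pi_t)+CP^{-1/4}/\xi$ in place of $\bar x$. Lemmas 3.3 and 3.4 are unchanged. The proof of Theorem 3.5 now gives (3.14) with $\beta+P^{-1/4}$ in place of $\beta$.

*The output.* Add empty steps so that $\tau$ divides $T$. Iterating (3.14) and using $\rho-1\ge\xi$ gives
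$$\bar x(\Pi_T)\le C\theta^4\xi^{-4}\beta\,\rho^{T/\tau},$$
with the stated change of $\beta$ in the adaptive case.

The matrix $Q$ is a function of $X_1$ and $\Pi_T$. Take $i=1$, and apply (E1) to $|Q^Tz|^2/4$. With Lemma 3.3 this gives
$$\mathbb E|Q^Tz|^2\le2\mathbb E|\phi|^2+2k\ln2.$$
By (3.2) and Lemma 3.2,
$$\mathbb E|Q^Tu|^2\le2sn+2\mathbb E|Q^Tz|^2\le2sn+3k+8\theta^2n\,\bar x(\Pi_T).$$
This proves (3.13). □

## 4. Latency of low rank approximation

In this section we compare Theorem 3.6 with the cost of block Lanczos. For $q>1$ and $0<\delta\le1$, put

$$a=\operatorname{arccosh}q,\qquad H=\frac{q^2}{\delta(q-1)},\qquad \Lambda=\min\Big(\frac{nd}b,\frac dk\Big).$$

We will use the elementary bounds
$$H\ge\max(4,q),\qquad \delta\min(a,1)\ge\delta(1-1/q)\ge1/H,\qquad a\le2\ln H.$$

### 4.1. Block Lanczos

---

**Algorithm 1** KRYLOV$(A,\Omega,m)$: block Krylov sequence

1: **Input** the blocks $A_i$, and an integer matrix $\Omega\in\mathbb R^{n\times\ell}$ known to all processors

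2: **Output** $K_j=(AA^T)^j\Omega$ for $0\le j\le m$, on all processors

3: $K_0=\Omega$

4: **for** $j=1$ to $m$ **do**

5: $\quad$ Processor $i$ computes $A_iA_i^TK_{j-1}$ in exact integer arithmetic

6: $\quad$ The $P$ results are summed by a butterfly all-reduce to give $K_j$

7: **end for**

---

Algorithm 1 has a fixed schedule and takes $m\log_2P$ steps. If the entries of $\Omega$ have magnitude at most $n^2$, each processor posts $O(n\ell m^2\ln^2n)$ bits.

The following bound is the analysis of Musco and Musco [17] with a large block size. We include the proof because we need the constant.

**Theorem 4.1.** *If $nk(H\ln n)^C\le b\le n^2$, there is an algorithm with a fixed schedule and factor $q$ for which*
$$T\le\frac{(1+\delta)\log_2P}{4a}\,\ln\Big(\frac{kn^2}b(H\ln n)^C\Big).$$

*Proof.* Let $\Omega$ have independent random signs as entries, with $Ck\le\ell\le n$. Run KRYLOV$(A,\Omega,m+1)$ with $m\ge1$. Output the top $k$ Ritz vectors of $AA^T$ in $\mathcal K=\operatorname{range}[K_0,\dots,K_m]$.

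Let $U_k=[u_1,\dots,u_k]$ contain the top left singular vectors of $A$. With probability at least $2/3$,
$$\|\Omega\|\le C\sqrt n,\qquad \sigma_k(U_k^T\Omega)\ge\sqrt\ell/2,$$
by [22, Theorem 5.39]. Choose vectors $y_j$ with $U_k^T\Omega y_j=e_j$ and $|y_j|\le2/\sqrt\ell$. If $\sigma_{k+1}=0$, then $\mathcal K$ contains the range of $A$ and the error is zero.

Otherwise let $q_0=\cosh(a/(1+\delta))$, and let $k'\le k$ be the number of singular values larger than $q_0\sigma_{k+1}$. The function $\mathcal T_{2m}(\sqrt\lambda/\sigma_{k+1})$ is a polynomial of degree $m$ in $\lambda$. Evaluate it at $AA^T$ and apply it to $\Omega y_j$. Since $\mathcal T_{2m}(x)/x$ increases for $x\ge1$, this gives
$$\sigma_j\operatorname{dist}(u_j,\mathcal K)\le C\sqrt{n/\ell}\;\frac{q_0\sigma_{k+1}}{\mathcal T_{2m}(q_0)},\qquad j\le k'.$$

Let $E$ be the sum of the squares of the left sides. Let $Q'$ contain the top $k'$ Ritz vectors. The matrix $Q'Q'^TA$ is the best rank-$k'$ approximation in the Frobenius norm with range in $\mathcal K$. Comparing it with the projection onto $\mathcal K$ of the truncated SVD gives
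$$\|A-Q'Q'^TA\|_F^2\le\sum_{j>k'}\sigma_j^2+E.$$
Also $\sigma_j(A-Q'Q'^TA)\ge\sigma_{k'+j}$ for all $j$. As observed by Gu [15], it follows that
$$\|A-Q'Q'^TA\|^2\le\sigma_{k'+1}^2+E\le q_0^2\sigma_{k+1}^2\Big(1+\frac{Ckn}\ell\,e^{-4ma/(1+\delta)}\Big).$$

By convexity of $\cosh$, $q/q_0\ge1+1/(2H)$. It therefore suffices to take
$$m=\Big\lceil\frac{1+\delta}{4a}\ln\frac{CHkn}\ell\Big\rceil.$$
This is at most $(H\ln n)^C$, so the bound $b$ allows $\ell\ge b/(n(H\ln n)^C)$. The rounding of $m$ and the extra iteration are absorbed because $a\le2\ln H$. □

### 4.2. The lower bound

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $q>1$, $0<\delta\le1$ and $P\ge H^C$. Every algorithm with a fixed schedule and factor $q$ satisfies*
$$T\ \ge\ \frac1{4(1+\delta)\operatorname{arccosh}q}\;\log_2\frac P{H^C}\;\ln\frac\Lambda{(H\ln n)^C}. \tag{4.1}$$
*For an adaptive schedule, (4.1) holds with $\lfloor\frac12\log_2P\rfloor$ in place of $\log_2(P/H^C)$ and with $\min(\Lambda,P^{1/4})$ in place of $\Lambda$.*

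*Proof.* We may assume that the last logarithm is positive. Then $d\ge H^C$ and $k\le d$. Choose
$$\theta=e^{(1+\delta/2)a},\qquad \xi=c\,\delta\min(a,1).$$
Both $\theta$ and $1/\xi$ are bounded by fixed powers of $H$. Hence (3.1) holds and $\tau\ge\frac13\log_2P$. For a fixed schedule we also have $\tau\ge\log_2(P/H^C)$. If $c$ is small, then $\rho\le e^{4(1+\delta)a}$.

Run the algorithm on the matrix $A$ of section 3.1. By convexity,
$$\frac{\theta+\theta^{-1}}2\ge q\Big(1+\frac1{2H}\Big).$$
The number $\zeta$ in Lemma 3.1 is at most $c/H$. So, with probability at least $1/2$, the algorithm succeeds and
$$|u|\le2\sqrt n,\qquad \sigma_1(\hat A)\ge\frac{\theta\sqrt n}2,\qquad \sigma_1(\hat A)\ge q\Big(1+\frac1{4H}\Big)\nu.$$
Success implies
$$\sigma_1(\hat A)\,|(I-QQ^T)\hat u|\le q\,\sigma_{k+1}(\hat A)\le q\nu.$$
Together with (3.3), this gives

$$|\langle\hat u,u\rangle|\ge\frac{\sqrt n}{10H},\qquad |Q^T\hat u|^2\ge\frac1{5H}. \tag{4.2}$$

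These two correlations do not yet imply that $Q$ is correlated with $u$. We therefore extend the algorithm by a few iterations. Processor 1 rounds $n^2Q$ to an integer matrix $\Omega$ and posts it. The processors then run KRYLOV$(A,\Omega,m)$ with
$$m=\big\lceil\ln(800H^2)/(2a)\big\rceil\le CH^2.$$
The new output is an orthonormal basis $\tilde Q$ of the resulting Krylov space $\mathcal K$.

By (4.2), the range of $\Omega$ contains a vector $y$ with $|y|\le2$ and $\langle y,\hat u\rangle\ge1/(5H)$. Evaluate $\mathcal T_{2m}(\sqrt\lambda/\nu)$ at $\hat A\hat A^T$ and apply it to $y$. The component along $\hat u$ is multiplied by at least $e^{2ma}/2$, and the remainder does not grow. Hence
$$\operatorname{dist}(\hat u,\mathcal K)\le20He^{-2ma}\le\frac1{40H}.$$
It follows that $|\tilde Q^Tu|\ge\sqrt n/(20H)$ on this event, so
$$\frac1n\mathbb E|\tilde Q^Tu|^2\ge\frac1{800H^2}.$$

Now apply Theorem 3.6 to the extended algorithm. It has $T+1+m\log_2P$ steps and outputs at most $k(m+1)$ columns. Its value of $\beta$ is at most $Cm^2\ln^2n/\Lambda$. The first two terms of (3.13) sum to at most $1/(1600H^2)$, because $k\le d$ and $P\ge H^C$. For a fixed schedule we conclude that
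$$\rho^{\,T/\tau+3m+2}\ge\frac{\Lambda}{(H\ln n)^C}.$$
Since $\rho^{3m+2}\le H^C$, taking logarithms proves (4.1). For an adaptive schedule, $1/\Lambda$ is replaced by $1/\Lambda+P^{-1/4}$ in the last step. □

**Corollary 4.3.** *There is an absolute constant $c>0$ such that the following holds. Fix $0<\alpha<1/2$, assume (1.2), and let $P$ be large enough in terms of $\alpha$.*

1. *If $1+P^{-c\alpha}\le q\le P^{c\alpha}$, then (1.3) holds, with constants that depend only on $\alpha$. If also $P\ge n^\alpha$, it holds for adaptive schedules as well.*
2. *If $q>1$ is fixed, $P\to\infty$ and $P,k=n^{o(1)}$, then (1.4) holds.*
3. *Fix $r\ge1$, and let $P$ be large enough in terms of $r$ also. An algorithm with a fixed schedule, factor $q$ and at most $r\log_2P$ steps has $q>P^{c\alpha/r}$.*

*Proof.* Under (1.2), $\Lambda=n^2/(Pb)\ge n^\alpha$.

For part 1, take $\delta=1$ in Theorems 4.1 and 4.2. If $c$ is small, then $H^C\le P^{\alpha/8}$, and for large $n$ we have $\ln^Cn\le n^{\alpha/16}$. The upper and lower bounds then have the same order.

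For part 2, note that $\ln\Lambda$ and $\ln(kn^2/b)$ both equal $(1+o(1))\ln(n^2/b)$. Apply both theorems with a fixed $\delta$, and then let $\delta\to0$.

For part 3, suppose the algorithm has factor $q=P^{c\alpha/r}$. Then $a\le\ln(2q)\le(2c\alpha/r)\ln n$. With $\delta=1$, (4.1) gives $T\ge r\log_2P/(64c)$. This is a contradiction when $c<1/64$. □

The hard matrices are dense. They can be padded with zero rows and columns, and an approximation of the padded matrix yields one of the original matrix with no larger error. So Theorem 4.2 also applies to arbitrarily large sparse matrices with $n^2$ nonzeros, divided evenly among the processors. In that setting $nd/b=\operatorname{nnz}(A)/(Pb)$.

### 4.3. Positive definite linear systems

The same argument applies to the reductions in the conjugate gradient method. Consider the systems

$$(\mu I-M)x=y,\qquad M=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}, \tag{4.3}$$

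where $A$ is distributed as before, and the real number $\mu$ and the real vector $y$ are known to all processors.

**Theorem 4.4.** *Let $C\le\kappa\le P^c$. Suppose that an algorithm with a fixed schedule solves every positive definite system (4.3) of condition number at most $\kappa$, in the sense that processor 1 outputs $\tilde x$ with $|\tilde x-x|\le n^{-30}|x|$ with probability at least $2/3$. Then*
$$T\ge c\sqrt\kappa\,\log_2P\;\ln\frac{\min(nd/b,\,d)}{(\kappa\ln n)^C}.$$

*Proof.* Put $\epsilon=10/\kappa$ and $\xi=c\sqrt\epsilon$. Choose $\theta>1$ with $(\theta+\theta^{-1})/2=1+\epsilon$. Then (3.1) holds, $\ln\rho\le C\sqrt\epsilon$, and $\tau\ge\frac13\log_2P$.

Take $A$ as in section 3.1, and normalize $M$ by dividing it by $2n^{5/2}$. On the event of Lemma 3.1, the top eigenvalue $\lambda_1$ of $M$ lies in $[1+0.9\epsilon,\,1+1.1\epsilon]$. The other eigenvalues are at most $1+0.1\epsilon$. By (3.3), $|\langle\hat u,u\rangle|\ge c\epsilon\sqrt n$.

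Let $N=\lceil10\ln n\rceil$ and $\mu_j=1+2\epsilon+j\epsilon/N$ for $1\le j\le N$. The matrices $\mu_jI-M$ are positive definite with condition number at most $\kappa$. Consider
$$R(\lambda)=\prod_{j=1}^N\frac\epsilon{\mu_j-\lambda}=\sum_{j=1}^N\frac{c_j\,\epsilon}{\mu_j-\lambda},\qquad \sum_j|c_j|=\frac{(2N)^{N-1}}{(N-1)!}\le(2e)^N.$$
We have $R(\lambda_1)\ge3^{-N}$, and $0<R(\lambda)\le(3/4)^NR(\lambda_1)$ at every other eigenvalue.

Take $y$ standard. With probability at least $0.9$, its component along the top eigenvector has size at least $|y|/n$. Run the solver $C\ln N$ times for each $\mu_j$, with all runs in parallel on the same schedule. With probability at least $0.9$, some run succeeds for every $j$.

On these events, the span of all outputs contains a vector whose angle with the top eigenvector is at most
$$Cn\big((3/4)^N+(6e)^Nn^{-30}\big)\le C/n.$$
Keep the first $n$ coordinates of each output, and let $Q$ be an orthonormal basis of their span. Then $\frac1n\mathbb E|Q^Tu|^2\ge c\epsilon^2$.

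This procedure takes $T$ steps, posts at most $Cb\ln^2n$ bits per processor, and outputs at most $C\ln^2n$ columns. The result follows from (3.13). □

Suppose that $nd/b$ and $d$ are at least $n^\alpha$, and that $\kappa\le P^{c\alpha}$. The bound is then $\Omega(\sqrt\kappa\,\log n\,\log P)$. This is the order of the number of messages that conjugate gradients uses in exact arithmetic to reach the same accuracy.

## 5. Conclusions and future work

We have determined the latency of low rank approximation in the spectral norm for a matrix distributed by block columns, in the parameter range of Corollary 4.3. For fixed schedules, the number of Lanczos iterations and the depth of a reduction tree multiply, whatever the processors compute or send. For fixed $q$, $P\to\infty$ and $P,k=n^{o(1)}$, block Lanczos with a butterfly reduction is optimal including its leading constant. Under (1.2), a polynomial loss of accuracy is unavoidable with $O(\log P)$ messages.

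Several questions are not settled here.

- When $P$ is a power of $n$, our bounds agree only up to a constant factor.
- For adaptive schedules and $P=n^{o(1)}$, we prove only a bound of order $\log^2P/\operatorname{arccosh}q$.
- Our proofs use the computed subspace, so they do not cover algorithms that only estimate singular values.
- Our hard matrices contain a dense submatrix. It remains to find the latency for matrices with few nonzeros per column, or with the small separators considered in [14].
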